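# Sharp Model-Free Bounds for Energy Tolling Agreements

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a tolling agreement can be worth when the only known prices are those of European spark spread options. The spread is one-dimensional with a prescribed drift, and there is no discounting. Its volatility, its jumps and the operator's information are arbitrary.

For one turbine, linear mean reversion and a time-independent marginal law, we give an explicit formula for the lowest value over all calibrated models. On every horizon it is exact up to the cost of a single start. If the strike equals the long-run mean, the formula holds for every integrable law and every start cost. For other strikes it holds when the law has finite variance and a positive $C^1$ density and the cost is below a threshold. An example shows that some restriction is needed.

We then treat several turbines, with time-dependent option prices generated by a regular local volatility model. For switching costs of size $\varepsilon\to0$, the amount by which the strip of options overprices the agreement ranges from $o(\varepsilon^{2/3})$ to $(\Lambda+o(1))\varepsilon^{2/3}$, with $\Lambda$ explicit. The upper end is asymptotically $6^{1/3}$ times the discount in the local volatility model. Both ends are approached by models with continuous paths.

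## 1 Introduction

A tolling agreement gives its holder the right to dispatch a power plant for a fixed period. It is commonly valued as a strip of European options on the spark spread. This uses only vanilla prices, but ignores the cost of starting the plant. The optimal switching approach of Ludkovski [14] accounts for that cost, but needs a model for the whole path of the spread, which option prices do not supply.

Section 4.7 of [14] compares the two methods. It shows that they agree on a fixed time grid as costs vanish. It also proposes, heuristically, to correct the strip by counting downcrossings of a band. We address the question behind this comparison: *how much of the value of the agreement is determined by the strip?*

Our first result concerns one turbine with strike $K$ and start cost $c$. Let the spread have drift $-\kappa x$ and law $\mu$ at all times, and put

$$
\Gamma=\sup_{b<a}\Big\{\int_{[a,\infty)}g\,d\mu-\int_{(b,a)}g^-\,d\mu\Big\},\qquad g(x)=x-K-\frac{c\kappa x}{a-b}. \tag{1.1}
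$$

On a horizon $T$, the agreement is worth at least $T\Gamma-c$ in every calibrated model. We prove that the infimum over models is at most $T\Gamma$ in two cases:

- $K=0$, with no further assumption;
- $K$ is arbitrary, $\mu$ has finite variance and a positive $C^1$ density, and $c$ is small.

In these cases the best guaranteed earnings rate is obtained from hysteresis rules with two fixed thresholds, and knowing the model would not improve the worst case.

Our second result allows time-dependent strips that come from a regular diffusion, several turbines, and general switching costs obeying the triangle inequality. It finds the whole range of prices to leading order in the costs. Compared with the local volatility model, the worst-case discount is larger by the factor $6^{1/3}\approx1.82$, and the hysteresis band that protects against it is narrower by the same factor.

The lower bounds come from Doob's crossing argument. The main work is the converse, which requires an exactly calibrated model in which *no* policy does better. In our models the spread crosses the strike in sudden moves. Their sizes and intensities are tuned so that neither switching earlier nor switching later pays.

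Section 2 sets up the problem and reviews the literature. Section 3 develops the estimates used throughout. Section 4 proves the results on (1.1), and Section 5 treats general strips and storage.

## 2 Problem Setup

### 2.1 Calibrated Models

Fix a horizon $T$ and probability measures $(\mu_t)_{t\le T}$ on $\mathbb R$ with bounded first moments. Knowing $\mu_t$ amounts to knowing the prices of the spread options of maturity $t$ at all strikes. Fix also a continuous function $\beta(t,x)$ of linear growth in $x$.

We say that an adapted càdlàg process $Y$ *has drift* $\theta$ if $\mathbb E\int_0^T|\theta_t|dt<\infty$ and $Y_t-\int_0^t\theta_sds$ is a martingale.

**Definition 1.** A *model* is a filtered probability space, satisfying the usual conditions, with a process $X$ that has marginals $\mu_t$ and drift $\beta(t,X_t)$. The class of models is $\mathcal M$, and $\mathcal M^c$ is the subclass in which $X$ is continuous.

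The initial $\sigma$-algebra need not be trivial. For affine $\beta$, the drift condition says how forward prices depend on the spot spread.

### 2.2 Operating Strategies

The plant has $L$ turbines. Turbine $l$ earns at rate $\phi_l(x)=A_l(x-K_l)$, where $A_l>0$ and $K_1<\dots<K_L$. Regime $i\in\{0,\dots,L\}$ earns $\psi_i=\sum_{l\le i}\phi_l$. A switch from $i$ to $j$ costs $C_{ij}\ge0$, with $C_{ii}=0$ and $C_{ij}\le C_{ik}+C_{kj}$.

A strategy is an adapted càdlàg regime process $u$ with finitely many switches and $u_{0-}=0$. The value of the agreement in a given model, and the value of the strip, are

$$
J=\sup_u\mathbb E\Big[\int_0^T\psi_{u_t}(X_t)\,dt-\sum_{t\le T}C_{u_{t-},u_t}\Big],\qquad V=\sum_l\int_0^T\!\!\int\phi_l^+\,d\mu_t\,dt .
$$

Clearly $J\le V$, and $V$ is the same in all models.

By a *single turbine* we mean $L=1$, $\phi_1=x-K$, $C_{01}=c>0$ and $C_{10}=0$. Charging part of $c$ at shutdown instead would change $J$ by at most $c$.

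### 2.3 Relation to Existing Literature

The effect of operating constraints on plant value has been computed within specific models by Deng and Oren [3] and Ludkovski [14]. For a fixed diffusion, the cube-root width of the hysteresis band goes back to Dixit [4]. The local volatility constant in Theorem 4 is a finite-horizon form of his approximation, and we prove it only for comparison. For a finite-horizon problem with many regimes, Ha and Jeon [8] recently bounded the effect of costs of size $\varepsilon$ by $O(\varepsilon^{1/3})$.

Model-free pricing from vanilla options begins with Hobson [10]. For claims with one exercise right, duality results are in [1, 2], and the role of extra information is studied in [11]. Hobson and Norgilas [12] find the highest price of a two-date American put. Misirpashayev [16] constructs lower bounds for Bermudan options. We are not aware of earlier sharp model-free bounds for optimal switching, where the number of exercises is unlimited.

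We borrow several tools. Lemma 1 is Doob's crossing argument [5]. Lemma 2 is a standard verification, related to the difference process of Hamadène and Jeanblanc [9]. The ordering in Lemma 4 follows Edmonds' greedy algorithm [7]. Matching marginals with drift-and-jump processes is familiar from Madan and Yor [15], and matching them with a diffusion from Dupire [6].

## 3 Bounds on the Value Function

### 3.1 Hysteresis Policies

The *relay* of a process $Y$ with band $(b,a)$ is the $\{0,1\}$-valued process that begins off, turns on as soon as $Y\ge a$, and turns off as soon as $Y\le b$. We write $w=a-b$.

**Lemma 1.** *Let $Y$ have drift $\theta$, and let its relay $u$ on $[s,t]$ make $N$ starts. Then*

$$
wN\le w+(Y_t-a)^+-(Y_s-a)^+-\int_s^tu_{r-}\,dY_r . \tag{3.1}
$$

*The inequality also holds in expectation with $dY_r$ replaced by $\theta_r\,dr$.*

*Proof.* The process $u(Y-b)$ equals $wu_s+(Y_s-a)^+$ at time $s$, and is at most $w+(Y_t-a)^+$ at time $t$. Apart from the increments $u_-\,dY$, it gains at least $w$ at each later start and loses nothing at a shutdown. This gives (3.1).

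The same argument applies if the relay stays off after its $k$-th shutdown. The martingale term is then a finite sum of increments between stopping times, so it has mean zero. Let $k\to\infty$. □

### 3.2 Verification

Let $\Delta=\{q\in\mathbb R^L:1\ge q^1\ge\dots\ge q^L\ge0\}$. A *signal* is a $\Delta$-valued process $Q$ that has a drift. Put

$$
\Psi(x,\theta)=\max_i\Big\{\psi_i(x)-\sum_l\theta^l(C_{il}-C_{i,l-1})\Big\}.
$$

**Lemma 2.** *If a model carries a signal with drift $\theta$, then*

$$
J\le\max_{i,j}C_{ij}+\mathbb E\int_0^T\Psi(X_t,\theta_t)\,dt . \tag{3.2}
$$

*For a single turbine,*

$$
J\le\mathbb E\int_0^T(X_t-K+c\theta_t)^+dt . \tag{3.3}
$$

*Proof.* Set $q^0=1$, $q^{L+1}=0$ and $v_i(q)=-\sum_{j=0}^L(q^j-q^{j+1})C_{ij}$. The weights $q^j-q^{j+1}$ form a probability vector, so the triangle inequality gives $-C_{ik}\le v_i-v_k$. Summing over the switches of a strategy,

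$$
-\sum_tC_{u_{t-},u_t}\le v_0(Q_0)-v_{u_T}(Q_T)+\int_0^T\nabla v_{u_{t-}}\cdot dQ_t .
$$

The martingale part of $Q$ has an integrable supremum, so its contribution has mean zero. This proves (3.2).

For a single turbine, $v_0=-cq$ and $v_1=0$. The boundary terms are at most $c(Q_T-Q_0)$, whose mean is $c\,\mathbb E\int\theta_tdt$. Since $\Psi+c\theta=(x-K+c\theta)^+$, we obtain (3.3). □

### 3.3 From Jumps to Continuous Paths

Bad models are easiest to design with jumps. We now show that the jumps can be removed without disturbing the calibration. We use the superposition principle in its integrated form.

**Proposition 1.** [17, Theorem 2.5] *Let $(m_t)_{t\le T}$ be probability measures on $\mathbb R^n$. Let $\mathcal Lf=\mathsf a:\nabla^2f+\mathsf b\cdot\nabla f$ have Borel coefficients, with $\mathsf a$ positive semidefinite and $\int_0^T\!\int(|\mathsf a|+|\mathsf b|)\,dm_tdt<\infty$. Suppose that*

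$$
\int f\,dm_t-\int f\,dm_0=\int_0^t\!\!\int\mathcal Lf\,dm_s\,ds,\qquad f\in C_c^2,\ t\le T.
$$

*Then the martingale problem for $\mathcal L$ has a solution with continuous paths and marginals $m_t$.*

In this subsection we assume that $\mu_t$ has a positive density $p(t,\cdot)$ for $t>0$. We also assume that, for some integrable $\nu(t,x)\ge0$,

$$
\int F\,d\mu_t-\int F\,d\mu_0=\int_0^t\!\!\int(\beta pF'+\nu F'')\,dx\,ds,\qquad F\in C_c^2. \tag{3.4}
$$

**Definition 2.** A *plan* consists of:

- a map $\chi:\mathbb R\to\Delta$ that is $C^2$, with bounded derivatives, off a finite set;
- integrable functions $r(t,x)\ge0$ and $\gamma(t,x)\ge0$;
- a Borel jump target $(x^*,q^*)(t,x)\in\mathbb R\times\Delta$, with $x^*-x$ bounded and nonzero where $\gamma>0$.

For $f\in C_c^2(\mathbb R^{1+L})$, put $F(x)=f(x,\chi(x))$ and

$$
\mathcal A_tf=\beta pF'+rF''+\gamma\,\{f(x^*,q^*)-F-(x^*-x)F'\}.
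$$

We require that

$$
\int F\,d\mu_t-\int F\,d\mu_0=\int_0^t\!\!\int\mathcal A_sf\,dx\,ds . \tag{3.5}
$$

The *drift* $\theta$ of the plan is defined by $p\theta=\beta p\chi'+r\chi''+\gamma\{q^*-\chi-(x^*-x)\chi'\}$.

**Lemma 3.** *Given a plan and $\delta\in(0,1)$, there is a model in $\mathcal M^c$ with a signal $Q$, of drift $\theta^\delta$, such that $\mathbb P(\|Q_t-\chi(X_t)\|_\infty>\delta)\le\delta$ for every $t$. Moreover,*

$$
\limsup_{\delta\to0}\mathbb E\int_0^T\Phi(X_t,\theta^\delta_t)\,dt\le\int_0^T\!\!\int\Phi(x,\theta)\,p\,dx\,dt
$$

*for every Lipschitz function $\Phi$ that is convex in its second argument.*

*Proof.* Write $\xi=(x,\chi(x))$ and $\zeta=(x^*,q^*)-\xi$. By Taylor's formula,

$$
f(\xi+\zeta)-f(\xi)-\nabla f(\xi)\cdot\zeta=\int_0^1(1-\tau)\,\nabla^2f(\xi+\tau\zeta):\zeta^{\otimes2}\,d\tau .
$$

Together with the chain rule, this gives

$$
\int\mathcal A_tf\,dx=\int(\beta f_x+\theta\cdot f_q)(x,\chi(x))\,p\,dx+\int\nabla^2f:d\Sigma_t .
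$$

Here $\Sigma_t$ is a positive semidefinite matrix-valued measure on $\mathbb R\times\Delta$, whose total mass is integrable in $t$. Since $x^*\ne x$, the $x$-marginal of its trace is absolutely continuous.

Take independent variables $\bar X\sim\mu_t$, $Y$ uniform on $\Delta$, and $I\in\{0,1\}$ with $\mathbb P(I=0)=\delta$. Put

$$
\bar Q=I\,\{(1-\delta)\chi(\bar X)+\delta Y\}+(1-I)\,Y,
$$

and let $m_t$ be the law of $(\bar X,\bar Q)$. Apply (3.5) to $f(x,(1-\delta)q+\delta y)$ and (3.4) to $f(x,y)$, and average. The result is a forward equation for $m_t$. Its first-order coefficient is $(\beta,\theta^\delta)$, where

$$
\theta^\delta=\mathbb E[(1-\delta)I\,\theta(t,\bar X)\mid\bar X,\bar Q].
$$

Because of the averaging in $y$, its second-order term is given by a measure that is absolutely continuous with respect to Lebesgue measure on $\mathbb R\times\Delta$. The event $I=0$ makes $m_t$ dominate a positive density on that set. The second-order measure therefore has an integrable density $\mathsf a$ with respect to $m_t\,dt$.

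Proposition 1 now yields a continuous process $(X,Q)$ with marginals $m_t$. Its martingale parts are square integrable, so it is a model with a signal. The probability bound holds by construction, and the last claim follows from Jensen's inequality. □

## 4 Stationary Spreads

Throughout this section there is a single turbine, $\beta=-\kappa x$ with $\kappa>0$, and $\mu_t=\mu$ has mean zero. Thus $K$ is measured from the long-run mean of the spread. The models themselves need not be stationary processes.

### 4.1 The Guaranteed Earnings Rate

With $g$ as in (1.1), let $\ell=g\mathbb 1_{[a,\infty)}-g^-\mathbb 1_{(b,a)}$ and $G(a,b)=\int\ell\,d\mu$, so that $\Gamma=\sup G$. Sending a band of fixed width to $+\infty$ shows that $\Gamma\ge0$.

**Theorem 1.** *In every model, the relay with band $(b,a)$ has expected profit at least $TG(a,b)-c$. Hence $J\ge T\Gamma-c$.*

*Proof.* Lemma 1 gives $\mathbb EN\le1+(\kappa/w)\,\mathbb E\int u_tX_tdt$. The expected profit is therefore at least $\mathbb E\int u_tg(X_t)dt-c$. Finally, $u_tg(X_t)\ge\ell(X_t)$. □

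The bound can be locked in. With $M_t=X_t+\kappa\int_0^tX_sds$, inequality (3.1) shows that on every path the profit is at least

$$
\int_0^T\ell(X_t)\,dt-c-\frac cw\big[(X_T-a)^+-(X_0-a)^+\big]+\frac cw\int_0^Tu_{t-}\,dM_t .
$$

The holder sells the strip with payoff $\ell$, buys $c/w$ calls struck at $a$, and is short forwards while the plant runs.

In the next two proofs we take $\kappa=1$. This is achieved by rescaling time and money, which replaces $c$ by $c\kappa$.

### 4.2 At-the-Money Plants

For $b<0<a$, put $H(a,b)=\int_{(b,0)\cup[a,\infty)}x\,d\mu$.

**Theorem 2.** *Let $K=0$. For every centred law $\mu$, every $c>0$ and every $T$,*

$$
T\Gamma-c\le\inf_{\mathcal M}J\le T\Gamma,\qquad\text{and}\qquad\Gamma=\sup_{b<0<a}\Big(1-\frac{c\kappa}{a-b}\Big)^+H(a,b). \tag{4.1}
$$

Call the last supremum $\Gamma_0(\mu)$. Then $0\le\Gamma_0\le\Gamma$. We first treat a centred measure $\mu$, of arbitrary total mass, with finite support $S\subset\mathbb R\setminus\{0\}$.

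A *flux* for a measure $\rho$ on $S$ is a function $\gamma\ge0$ on pairs of points of $\operatorname{supp}\rho$ such that

$$
\sum_y\gamma(x,y)=\sum_y\gamma(y,x),\qquad\sum_y\gamma(x,y)(y-x)=-x\rho(x). \tag{4.2}
$$

The Markov chain with rates $\gamma(x,y)/\rho(x)$ then has invariant measure $\rho$ and drift $-x$.

A centred measure on two points $y<0<x$ always has a flux. We call it *idle* if $x-y\le c$. For an idle pair, the signal $(X-y)/c$ in (3.3) shows that the turbine is worthless.

A *scheme* is a measure $\rho\le\mu$ with a flux, such that $\mu-\rho$ is a finite sum of idle pairs. With $\chi=\mathbb 1_{(0,\infty)}$, its *charge* is

$$
D(x)=x\rho(x)+c\sum_y\gamma(x,y)\,(\chi(y)-\chi(x)).
$$

Mix the corresponding chains at time $0$, and use the signal $\chi(X)$ on the chain of $\rho$. By (3.3), the resulting model, taken with total mass $\mu(\mathbb R)$, satisfies

$$
J\le T\sum_xD(x)^+ . \tag{4.3}
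$$

**Lemma 4.** *The infimum of $\sum_xD(x)^+$ over all schemes is at most $\Gamma_0(\mu)$.*

*Proof.* The charges form a convex set, and $\sum D^+=\max_{f\in[0,1]^S}\sum fD$. By the minimax theorem [13], it suffices to find, for each $f$, a scheme with $\sum fD\le\Gamma_0$.

*Step 1: blocks.* For $x>0$, let $\hat f(x)$ be the maximum of $f$ on $S\cap(0,x]$. For $x<0$, let it be the minimum of $f$ on $S\cap[x,0)$. Then $\hat f$ is nondecreasing on each half-line. Call its level sets on each half-line *blocks*, and list them all as $S_1,\dots,S_m$ in the order of their values $f_1\le\dots\le f_m$.

The *head* $r_k$ is the point of $S_k$ nearest to $0$. We have

$$
f(r_k)=f_k,\qquad xf(x)\le xf_k\quad\text{on }S_k. \tag{4.4}
$$

Let $e_k=\int_{S_k}x\,d\mu$ and $H_k=\sum_{j>k}e_j$, so that $H_0=H_m=0$. Let $a_k$ be the smallest positive head of index greater than $k$. Let $b_k$ be the largest negative head of index at most $k$. If $H_k>0$, both exist and $H_k=H(a_k,b_k)$. Put $n_k=H_k/(a_k-b_k)$ in that case, and $n_k=0$ otherwise. Then

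$$
H_k^+-cn_k\le\Gamma_0 . \tag{4.5}
$$

Finally, put $\lambda_k=(H_{k-1}^+-H_k^+)/e_k\in[0,1]$, and let $\rho=\lambda_k\mu$ on $S_k$.

*Step 2: a flux for $\rho$.* We first define the flux between heads.

- If $r_k>0$, then $r_k=a_{k-1}$ and $n_k\le n_{k-1}$. Send flux $n_k$ from $r_k$ to $a_k$, and flux $n_{k-1}-n_k$ from $r_k$ to $b_k$.
- If $r_k<0$, then $r_k=b_k$ and $n_k\ge n_{k-1}$. Send flux $n_{k-1}$ from $r_k$ to $b_{k-1}$, and flux $n_k-n_{k-1}$ from $r_k$ to $a_k$.

A destination exists whenever its flux is nonzero.

A positive head $r_k$ has outflow $n_{k-1}$. Let $j$ be the index of the preceding positive block, or $0$ if there is none. The inflow to $r_k$ is $n_j+\sum_{j<i<k}(n_i-n_{i-1})=n_{k-1}$.

A negative head $r_k$ has outflow $n_k$. Let $j$ be the index of the next negative block, or $m+1$ if there is none. The inflow to $r_k$ is $n_{j-1}+\sum_{k<i<j}(n_{i-1}-n_i)=n_k$.

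So the flux is balanced. For either sign of $r_k$,

$$
\sum_y\gamma(r_k,y)(y-r_k)=H_k^+-H_{k-1}^+=-\lambda_ke_k .
$$

Now join every other point $x\in S_k$ to $r_k$ by the flux $x\rho(x)/(x-r_k)\ge0$ in each direction. After this, (4.2) holds at every point. If $\lambda_k=0$, then $n_{k-1}=n_k=0$ and no flux touches $S_k$, as required.

By (4.4), summation by parts and (4.5), the charge satisfies

$$
\sum fD\le\sum_{k=1}^mf_k\big[(H_{k-1}^+-cn_{k-1})-(H_k^+-cn_k)\big]=\sum_{k=1}^{m-1}(f_{k+1}-f_k)(H_k^+-cn_k)\le\Gamma_0 .
$$

*Step 3: the remainder.* The first moment of $\mu-\rho$ on $S_1\cup\dots\cup S_k$ is $H_k^-$. This is nonnegative and vanishes for $k=m$. Going through the blocks in order, we can therefore split $\mu-\rho$ into centred pairs $y<0<x$, with $x$ in an earlier block than $y$. By (4.4), each pair has $f(x)\le f(y)$.

Leave the idle pairs aside and add the others to $\rho$. An added pair has some flux $\eta>0$ in each direction. It changes $\sum fD$ by $\eta\,(f(x)-f(y))(x-y-c)\le0$. We have obtained the required scheme. □

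*Proof of Theorem 2.* Let $\bar m=\int x^+d\mu$, which we may assume positive. Fix an integer $n$, and let $U$ be uniform on $(0,1)$. For $j=1,\dots,n$, let $\xi_j^\pm$ be the $(j-U)/n$ quantile of the law $x^\pm\mu(dx)/\bar m$. The random measure

$$
\mu_U=\sum_{j,\pm}\frac{\bar m}{n|\xi_j^\pm|}\,\delta_{\xi_j^\pm}
$$

is centred, and its expectation is $\mu$ restricted to $\mathbb R\setminus\{0\}$. Its function $H$ differs from that of $\mu$ by at most $2\bar m/n$. Hence $\Gamma_0(\mu_U)\le\Gamma_0(\mu)+2\bar m/n$.

By Lemma 4 and measurable selection, choose a scheme for each $\mu_U$ with $\sum D^+\le\Gamma_0(\mu_U)+1/n$. Integrate the resulting path measures over $U$, and represent any atom of $\mu$ at $0$ by the constant path. This is a model for $\mu$. Applying (4.3) conditionally gives

$$
J\le T\{\Gamma_0(\mu)+(2\bar m+1)/n\}.
$$

Thus $\inf J\le T\Gamma_0$ for every $T$. Theorem 1 with $T\to\infty$ gives $\Gamma\le\Gamma_0$, and (4.1) follows. □

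### 4.3 Arbitrary Strikes

**Theorem 3.** *Suppose $\mu$ has finite variance and a positive density $p\in C^1(\mathbb R)$. For every $K$ there is $c_0>0$ such that, for all $0<c\le c_0$ and all $T$,*

$$
T\Gamma-c\le\inf_{\mathcal M}J\le\inf_{\mathcal M^c}J\le T\Gamma .
$$

*Proof.* Put $\nu(x)=\int_x^\infty yp(y)\,dy$. This function is positive and integrable, $\nu'=\beta p$, and (3.4) holds. By Theorem 1, (3.3) and Lemma 3, it suffices to find a time-independent plan whose charge $D=(x-K+c\theta)p$ satisfies $\int D^+dx=G(a,b)$ for some band.

*Step 1: the band.* For a band $(b,a)$, write $s=c/w$ and $z=K/(1-s)$, so that $g(x)=(1-s)(x-z)$. Put

$$
n(x)=\frac{\nu(x)+\nu(x-w)-\nu(z)}{w}.
$$

We choose the band to solve

$$
g(a)p(a)=-g(b)p(b)=s\,n(a). \tag{4.6}
$$

To see that this is possible, set $h=c^{1/3}$ and use positive unknowns $\alpha_1,\alpha_2$, with

$$
s=\frac{h^2}{\alpha_1+\alpha_2},\qquad a=z+h\alpha_1,\qquad b=z-h\alpha_2 .
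$$

Then (4.6) reads

$$
(1-s)\alpha_1p(a)=(1-s)\alpha_2p(b)=\frac{\nu(a)+\nu(b)-\nu(z)}{(\alpha_1+\alpha_2)^2}.
$$

At $h=0$ this is solved by $\alpha_1=\alpha_2=(\nu(K)/4p(K))^{1/3}$. The Jacobian there is $p(K)$ times the identity plus a positive semidefinite matrix. The implicit function theorem gives a solution for small $h$, with

$$
z=K+O(h^2),\qquad w^3=(1+O(h))\,\frac{2c\,\nu(K)}{p(K)} . \tag{4.7}
$$

*Step 2: the plan.* Let $\chi=\mathbb 1_{(z,\infty)}$. Define an auxiliary function $j$, the jump density and the target as follows.

| Range of $x-z$ | $j(x)$ | $\gamma(x)$ | Target |
|---|---|---|---|
| $(w,2w)$ | $\nu(x)(2w-x+z)/w^2$ | $-j'(x)$ | $(z,0)$ |
| $(0,w)$ | $n(x)$ | $(j(x)-\nu'(x))/w$ | $(x-w,0)$ |
| $(-w,0)$ | $n(x+w)$ | $(j(x)+\nu'(x))/w$ | $(x+w,1)$ |
| $(-2w,-w)$ | $\nu(x)(2w+x-z)/w^2$ | $j'(x)$ | $(z,1)$ |

Elsewhere set $j=\gamma=0$. The function $j$ is continuous except at $z$. On all four intervals, uniformly,

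$$
\gamma=(1+O(h))\,\nu(K)/w^2>0 . \tag{4.8}
$$

Let $r=0$ for $|x-z|\le w$, and $r=\nu-|x-z|\,j$ otherwise. On the two outer intervals $r=\nu\,(|x-z|/w-1)^2$. So $r$ is continuous and $0\le r\le\nu$.

We verify (3.5). Write $f_i=f(\cdot,i)$. After integrating $rF''$ by parts, the coefficient of $F'$ is $\nu'-r'-\gamma\,(x^*-x)$. By the table, it equals $j$ to the right of $z$ and $-j$ to the left. Hence

$$
\int\mathcal Af\,dx=\int_z^\infty jf_1'\,dx-\int_{-\infty}^zjf_0'\,dx+\int\gamma\,\{f(x^*,q^*)-F\}\,dx .
$$

Integrate by parts once more. The boundary terms are $-n(z)f_1(z)$ and $-n(z+w)f_0(z)$. They cancel the arrivals at $(z,1)$ and $(z,0)$, whose total masses are $j(z-w)=n(z)$ and $j(z+w)=n(z+w)$.

On the outer intervals, the remaining terms cancel by the definition of $\gamma$. On the inner intervals they cancel because

$$
n'(x)=\gamma(x-w)-\gamma(x),\qquad z<x<z+w. \tag{4.9}
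$$

Thus $\int\mathcal Af\,dx=0$, and we have a plan.

*Step 3: the sign of the charge.* Here $p\theta=-\gamma$ to the right of $z$, and $p\theta=\gamma$ to the left. Since $\nu'=-xp$,

$$
D=gp-s\,n(x)\ \text{ on }(z,z+w),\qquad D=gp+s\,n(x+w)\ \text{ on }(z-w,z).
$$

By (4.6), $D(a)=D(b)=0$. On both intervals $D'=p(K)+O(h)>0$, because $g=O(h)$, $s=O(h^2)$ and $n'=O(1/h)$.

On the outer intervals, (4.7) and (4.8) give

$$
c\gamma=(\tfrac12+O(h))\,wp(K),\qquad|x-K|\,p\ge(1-O(h))\,wp(K).
$$

So $D$ has the sign of $x-z$ there. The same is true for $|x-z|>2w$, where $\gamma=0$. Up to a null set, therefore, $\{D>0\}$ is the set $E=(b,z)\cup(a,\infty)$.

By (4.9),

$$
\int_a^\infty\gamma\,dx-\int_b^z\gamma\,dx=n(a)=\frac1w\int_Exp\,dx .
$$

It follows that $\int D^+dx=\int_E(x-K)p\,dx-c\,n(a)=\int_Egp\,dx=G(a,b)$. □

Comparing with Theorem 1 as $T\to\infty$ shows that the band (4.6) attains the supremum in (1.1).

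### 4.4 Examples

**Example 4.1.** Take the first example of [14, Section 4.4], started in its stationary law. After centring the spread and dividing money by $10$, the law $\mu$ is standard normal with density $\varphi$, and $K=0$, $\kappa=2$, $c=0.06$. The long-run earnings per year, in the original units, are as follows.

| Valuation | Earnings rate | Band |
|---|---|---|
| Strip of options | $10\varphi(0)\approx3.99$ | none |
| Ornstein–Uhlenbeck model, best symmetric band | $10\max_a(2a-0.12)\big/\int_{-a}^a dx/\varphi(x)\approx3.38$ | $\pm0.58$ |
| Infimum over calibrated models | $10\Gamma\approx2.92$ | $\pm0.33$ |

The discount to the strip is about $15\%$ in the Gaussian model. In other models with the same option prices and the same mean reversion, it approaches $27\%$.

**Example 4.2.** Formula (1.1) is not sharp for all data. Let $K=\kappa=1$ and $c=6$, and let $\mu$ give masses $18/24$, $5/24$, $1/24$ to the points $-1$, $2$, $8$.

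We claim that $\Gamma=0$. Clearly $G\le0$ if $a>8$. For $a\le8$, use $G\le\int_{(b,\infty)}g\,d\mu$. If $b<-1$, this integral is $-1$. If $-1\le b<2$, then $c/w\ge2/3$, and it is at most $0$. If $b\ge2$, then $c/w\ge1$, and it is negative.

Now start the turbine at $8$ and stop it at $-1$. Let $v$ be the convex piecewise linear function with $v(-1)=0$, $v(2)=3/2$ and $v(8)=6$, and let $v'$ be its left derivative. The argument of Lemma 1, applied to $v(X)$, together with convexity gives $6N\le6-\int u_-v'(X_-)\,dX$. The function $x-1-xv'(x)$ equals $0$ at $2$ and $1$ at $8$. Hence $J\ge T/24-6$ in every model.

## 5 Generalizations

### 5.1 Time-Dependent Strips and Several Turbines

We return to the plant of Section 2.2. Its switching costs are now $\varepsilon C_{ij}$, and its value is $J_\varepsilon$. We assume that $c_l=C_{l-1,l}+C_{l,l-1}>0$ for each $l$.

**Assumption 1.** The $\mu_t$ are the marginals of a diffusion $dZ=\beta(t,Z)dt+\sigma(t,Z)dW$ with $\mathbb EZ_0^2<\infty$, where $\sigma$ is continuous, positive and of linear growth. They have a density $p$ that is continuous and positive on $(0,T]\times\mathbb R$, and $\int_0^T\sup_{x\in I}p(t,x)\,dt<\infty$ for every bounded interval $I$.

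This covers, for instance, an Ornstein–Uhlenbeck spread with continuous seasonal coefficients and a deterministic starting point. Equation (3.4) holds with $\nu=\sigma^2p/2$. Applying Itô's formula to smooth approximations of $(x-a)^+$ gives

$$
\int(x-a)^+d(\mu_t-\mu_s)=\int_s^t\Big[\nu(r,a)+\int_a^\infty\beta p\,dx\Big]dr. \tag{5.1}
$$

So $\sigma$ is determined by the option prices and the drift. Define

$$
\omega_l(t)=\Big(\frac{c_l\,\sigma^2(t,K_l)}{A_l}\Big)^{1/3},\qquad\Lambda=\frac34\sum_lA_l\int_0^T\omega_l(t)^2\,p(t,K_l)\,dt .
$$

**Theorem 4.** *Under Assumption 1, the values of $\varepsilon^{-2/3}(V-J_\varepsilon)$ over $\mathcal M$ form an interval whose endpoints converge to $0$ and $\Lambda$ as $\varepsilon\to0$. The same holds over $\mathcal M^c$. In the local volatility model $Z$,*

$$
\varepsilon^{-2/3}(V-J_\varepsilon)\to6^{-1/3}\Lambda .
$$

*Proof.* If two models are mixed by a coin toss revealed at time $0$, the value is the corresponding average. So both sets are intervals, and they lie in $[0,\infty)$.

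Put $h=\varepsilon^{1/3}$. Every passage to the limit under a time integral below is justified by the last condition of Assumption 1. We use two reductions to single turbines.

First, suppose $u^1\ge\dots\ge u^L$ are on/off strategies and $u^l$ makes $N^l$ starts. Using the regime $\sum_lu^l$ and the triangle inequality,

$$
V-J_\varepsilon\le\sum_l\mathbb E\Big[\int_0^T(\phi_l^+-u^l_t\phi_l)(X_t)\,dt+\varepsilon c_lN^l\Big]. \tag{5.2}
$$

Second, let $\theta(t,x)$ be the drift of a signal or of a plan. Suppose that $\theta^l$ vanishes unless $|x-K_l|=O(h)$, that $\theta=O(h^{-2})$ uniformly, and that $|\iint\theta^lp\,dx\,dt|\le1$. For small $h$, only regimes $l-1$ and $l$ can attain the maximum in $\Psi$ near $K_l$. Therefore

$$
\Psi=\sum_l\big[(\phi_l+\varepsilon c_l\theta^l)^+-\varepsilon C_{l-1,l}\theta^l\big],
$$

and Lemma 2 gives

$$
V-J_\varepsilon\ge\sum_l\iint\big[\phi_l^+-(\phi_l+\varepsilon c_l\theta^l)^+\big]p\,dx\,dt-O(\varepsilon). \tag{5.3}
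$$

For a plan, this holds in a suitable continuous model by Lemma 3.

*Step 1: a bound for all models.* Let $\bar\omega_l$ be positive step functions on a fixed partition of $[0,T]$. On each cell, run the relays of $X$ with bands of width $w=h\bar\omega_l$ centred at $K_l$. For small $h$ the bands are disjoint, so the relays are ordered. On a cell, Lemma 1 and (5.1) give

$$
w\,\mathbb EN^l\le w+\int\Big[\nu(t,a)+\int_b^a|\beta|\,p\,dx\Big]dt .
$$

The running loss in (5.2) is at most $|\phi_l|$ inside the band and zero outside. Both estimates are independent of the model. Hence

$$
\limsup_{h\to0}\ h^{-2}\sup_{\mathcal M}(V-J_\varepsilon)\le\sum_l\int_0^T\Big[\frac{A_l\bar\omega_l^2}{4}\,p(t,K_l)+\frac{c_l\,\nu(t,K_l)}{\bar\omega_l}\Big]dt .
$$

At $x=K_l$ we have $c_l\nu=A_l\omega_l^3p/2$. So the right side tends to $\Lambda$ as $\bar\omega_l\to\omega_l$ uniformly.

*Step 2: a family of plans.* Fix $R\ge1$ and $0<\eta<\frac12\min_{l,t}\omega_l(t)$. We describe the plan near one strike, dropping the index $l$ and translating $K$ to $0$. Put

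$$
e=\eta h,\qquad w=Rh\,\omega(t),\qquad\underline\nu(t)=\min_{|x|\le2w}\nu(t,x).
$$

Let $\chi(x)=\chi_0(x/e)$, where $\chi_0$ is a smooth nondecreasing function equal to $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

From $x\in(e,2w-e)$, jump to $x^*=\min(x-w,-e)$ with density $\gamma=\underline\nu/w^2$. Use the mirror image of this rule for $x<0$. In both cases take $q^*=\chi(x^*)$.

By Taylor's formula, the jump part of $\int\mathcal A_tf\,dx$ equals $\int\nu_JF''dy$, where

$$
\nu_J(y)=\int\gamma\,|x^*-y|\,\mathbb 1\{y\text{ lies between }x\text{ and }x^*\}\,dx .
$$

This function is even. For $0\le y\le w-e$, we count in turn the jumps of size $w$, those landing at $-e$, and those landing at $e$:

$$
\nu_J(y)=\frac{\underline\nu}{w}\big[(w-e-y\vee e)+(y+e)+(e-y)^+\big]=\underline\nu .
$$

For $w-e\le y\le2w-e$, we get $\nu_J=\underline\nu\,(y+e)(2w-e-y)/w^2\le\underline\nu$. Beyond that, $\nu_J=0$.

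Do this at every strike, and let $r$ be $\nu$ minus the sum of the functions $\nu_J$. For small $h$ their supports are disjoint, so $r\ge0$. Since $F$ is now $C^2$, equation (3.5) reduces to (3.4), and we have a plan.

Its drift satisfies $p\theta=-\gamma\operatorname{sign}x$ for $e<|x|<2w-e$. In the central zone $|x|<e$, it satisfies $p\theta=\beta p\chi'+(\nu-\underline\nu)\chi''$. Continuity of $\nu$ gives

$$
\varepsilon\iint_{|x|<e}|\theta|\,p\,dx\,dt=o(h^2). \tag{5.4}
$$

The hypotheses of (5.3) hold, because $\nu/p=\sigma^2/2$ is locally bounded and $\iint\theta p\,dx\,dt=\mathbb E[\chi(Z_T)-\chi(Z_0)]$.

*Step 3: the worst models.* Take $R=1$. By (5.4), the central zone contributes $o(h^2)$ to (5.3). Outside it, substitute $x=\pm hy$ and note that $\varepsilon c\gamma/h\to A\omega\,p(t,K)/2$. After division by $h^2$, the contribution of this strike converges to

$$
\int_0^TA\,p(t,K)\int_\eta^{2\omega-\eta}\Big[y\wedge\frac\omega2-\Big(\frac\omega2-y\Big)^+\Big]dy\,dt .
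$$

As $\eta\to0$, the inner integral tends to $\frac34\omega^2$. Thus $\liminf h^{-2}\sup_{\mathcal M^c}(V-J_\varepsilon)\ge\Lambda$, which matches Step 1.

*Step 4: the best models.* Take $R$ large, and realize the plan by Lemma 3. Run turbine $l$ with the relay of $Q^l$ for the band $(1/3,2/3)$. These relays are ordered, since the $Q^l$ are. Lemma 1 gives

$$
\mathbb EN^l\le2+3\,\mathbb E\int_0^T|\theta^{\delta,l}_t|\,dt .
$$

Let $\delta\to0$ with $h$ fixed. By Lemma 3 and (5.4), the switching costs in (5.2) are then at most $O(h^2/R)+o(h^2)$.

When $\|Q_t-\chi(X_t)\|_\infty\le\delta<1/3$, turbine $l$ can be in the wrong state only inside its central zone. The complementary event has probability at most $\delta$, and $X_t$ has bounded second moments. So the running loss is at most $O(\eta^2h^2)$ in the limit $\delta\to0$. Hence

$$
\limsup_{h\to0}\ h^{-2}\inf_{\mathcal M^c}(V-J_\varepsilon)=O(\eta^2+1/R).
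$$

Let $\eta\to0$ and $R\to\infty$.

*Step 5: local volatility.* Let $\Theta(y)=\frac12+\frac34y-\frac14y^3$ on $[-1,1]$, extended by constants. For positive functions $\alpha_l\in C^1[0,T]$, use the signal

$$
Q^l_t=\Theta\Big(\frac{Z_t-K_l}{h\,\alpha_l(t)}\Big).
$$

Since $\Theta'$ is Lipschitz, Itô's formula applies. The drift $\theta^l$ vanishes outside the band $|x-K_l|<h\alpha_l$. Inside the band,

$$
\phi_l+\varepsilon c_l\theta^l=(x-K_l)\Big(A_l-\frac{3c_l\sigma^2}{4\alpha_l^3}\Big)+O(h^2).
$$

Given $\zeta>0$, choose $\alpha_l$ uniformly close enough to $6^{1/3}\omega_l/2$ that this expression has absolute value at most $\zeta h$ for small $h$.

Inequality (5.3) bounds $V-J_\varepsilon$ from below. For the upper bound, use (5.2) with the relay of $Q^l$ for the band $(0,1)$. For this relay Lemma 1 gives $\mathbb EN^l\le1-\mathbb E\int u^l\theta^ldt$. The two bounds together show that

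$$
V-J_\varepsilon=\sum_l\iint_{|x-K_l|<h\alpha_l}\phi_l^+\,p\,dx\,dt+O(\zeta h^2)+O(\varepsilon).
$$

After division by $h^2$, the main term tends to $\frac12\sum_lA_l\int\alpha_l^2\,p(t,K_l)\,dt$. Letting $\zeta\to0$ and $\alpha_l\to6^{1/3}\omega_l/2$ gives $6^{-1/3}\Lambda$. □

**Remark 1.** Step 1 also covers multi-factor models, in which the drift $\beta_t$ is not a function of the spread. It needs only that $\mathbb E[\beta_t\mid X_t]=\beta(t,X_t)$, and that $\mathbb E[|\beta_t|\mid X_t]$ is bounded by a fixed constant near the strikes. Adding such models to $\mathcal M$ therefore leaves Theorem 4 unchanged.

### 5.2 Storage

In the setting of Section 4, suppose that $\mu$ has finite variance, and let $X$ be a commodity price measured from its mean. Consider a facility that holds at most one unit, fills and empties instantly, and pays $c$ per filling. Any inventory left at $T$ is sold.

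The profit is $\int u_-\,dX-cN$, and its mean is that of an at-the-money turbine on the spread $-\kappa X$. The function $H$ is unchanged by reflecting both the law and the band. So Theorem 2 gives the lowest long-run earnings rate of the facility, for every $c$, as

$$
\kappa\sup_{b<0<a}\Big(1-\frac{c}{a-b}\Big)^+H(a,b).
$$

### 5.3 Conclusion and Future Research

The downcrossing correction proposed in [14] has an exact model-free counterpart. One bounds the crossings by Doob's inequality, and assumes that the plant is in the less favourable state whenever the spread is inside the band. In the settings of Theorems 2 and 3 no better guaranteed earnings rate exists. In the setting of Theorem 4, no better guarantee exists to leading order.

Several questions remain open. Example 4.2 shows that large costs away from the money require nonlinear hedges, and we have no explicit formula there. For time-dependent strips our results are sharp only asymptotically. We have also not treated ramping delays, minimum run times, or calibration to the joint law of power and fuel prices.

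## References

[1] A. Aksamit, S. Deng, J. Obłój, and X. Tan. Robust pricing–hedging duality for American options in discrete time financial markets. arXiv:1604.05517.

[2] E. Bayraktar, Y.-J. Huang, and Z. Zhou. On hedging American options under model uncertainty. *SIAM J. Financial Math.*, 6:425–447, 2015.

[3] S.-J. Deng and S. S. Oren. Incorporating operational characteristics and start-up costs in option-based valuation of power generation capacity. *Probab. Engrg. Inform. Sci.*, 17:155–181, 2003.

[4] A. Dixit. Analytical approximations in models of hysteresis. *Rev. Econom. Stud.*, 58:141–151, 1991.

[5] J. L. Doob. *Stochastic Processes*. Wiley, New York, 1953.

[6] B. Dupire. Pricing with a smile. *Risk*, 7:18–20, 1994.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

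[8] G. Ha and J. Jeon. Consumption and investment with multiple job-switching opportunities. arXiv:2611.00900.

[9] S. Hamadène and M. Jeanblanc. On the starting and stopping problem: application in reversible investments. *Math. Oper. Res.*, 32:182–192, 2007.

[10] D. Hobson. Robust hedging of the lookback option. *Finance Stoch.*, 2:329–347, 1998.

[11] D. Hobson and A. Neuberger. Model uncertainty and the pricing of American options. *Finance Stoch.*, 21:285–329, 2017.

[12] D. Hobson and D. Norgilas. Robust bounds for the American put. arXiv:1711.06466.

[13] H. Komiya. Elementary proof for Sion's minimax theorem. *Kodai Math. J.*, 11:5–7, 1988.

[14] M. Ludkovski. *Optimal Switching with Applications to Energy Tolling Agreements*. PhD thesis, Princeton University, 2005.

[15] D. Madan and M. Yor. Making Markov martingales meet marginals: with explicit constructions. *Bernoulli*, 8:509–536, 2002.

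[16] T. Misirpashayev. Constructive model-free lower bound for Bermudan options. arXiv:2611.38922.

[17] D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 21, 2016. arXiv:1507.01357.
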